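# Network Revenue Management with Limited Switches: Regret Exponents for General Demand Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who learns demand while selling a fixed inventory is often allowed only a few price changes. The optimal regret under such a budget is known for the hardest networks with a finite price menu and unstructured demand. We study it for each given network and demand model. Throughout, the budget is fixed, inventory is proportional to the horizon $T$, and demand is Bernoulli with probabilities that are Lipschitz in price and bounded away from 0 and 1.

We characterize the regret that can be guaranteed with high probability, up to an additive $O(\sqrt{T\ln T})$, by a deterministic game with one round per posted price. For semialgebraic or analytic models, this regret has order $T^\beta(\ln T)^{1-\beta}$ for a rational $\beta\in[1/2,1]$, up to the same additive term.

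The game gives a qualitative separation between constrained and unconstrained learning. Take a finite menu and any polytope of demand models. Without inventory constraints, $\beta$ is $1/2$ or one of $1,2/3,4/7,8/15,\dots$. With them, every rational between $1/2$ and $2/3$ occurs. Both statements also hold for expected regret. Finally, for linear demand with strongly concave revenue on a price box, $n$ products and $m\ge1$ resources, $n+O(m\log(2+n/m))$ price changes give $O(\sqrt{T\ln T})$ regret at every horizon.

## 1. Introduction

In blind network revenue management, a firm posts prices for products that draw on common resources. It cannot replenish these resources, and it must learn demand from its own sales (Besbes and Zeevi 2012). Simchi-Levi, Xu and Zhao (2019) added a budget of $s$ price changes. With $K$ price vectors and $m$ resources, they found the regret exponent
$$\frac1{2-2^{-\nu}},\qquad \nu=\Big\lfloor\frac{s-m-1}{K-1}\Big\rfloor .$$
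We call the values $1/(2-2^{-\nu})$, $\nu=0,1,\dots$, the *staircase*. The same values appear without inventory (Simchi-Levi and Xu 2019), so in this formula inventory only shifts the budget by $m$. Reaching $\widetilde O(\sqrt T)$ regret takes order $K\log\log T$ changes.

That theorem describes a worst case. Its lower bound uses specially built networks, and its policy assumes no relation between demands at different prices. A retailer has one network and usually a structured demand model. This raises three questions:

1. What is the optimal regret for that network and that model?
2. Does inventory merely delay the staircase, or can it change the rates themselves?
3. Must the budget grow with the horizon under the standard linear model?

### 1.1. Models Considered

Section 2 allows any compact price set and any class of demand functions with the regularity stated in the abstract. Section 3 treats finite menus with polyhedral demand classes. Section 4 treats linear demand with continuous prices.

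**1.1.1. Asymptotic regime.** The network, the demand class and $s$ are fixed. Inventories grow in proportion to $T$.

**1.1.2. Optimality notion.** Regret is measured against the deterministic linear program (DLP). Its value is within $\widetilde O(\sqrt T)$ of the revenue of an informed seller with unlimited switches. We do not distinguish rates below this order.

Our main criterion is the regret guaranteed with probability $1-T^{-a}$, for a large constant $a$. Every upper bound also holds in expectation. The lower bounds hold in expectation for finite menus without inventory and for the networks of Theorem 6. We do not claim that the two criteria agree in all other models.

### 1.2. Main Results

*The optimal rate.* Theorems 1 and 2 bound the optimal regret on both sides by the value of a game with $s+1$ rounds and no randomness. Theorem 3 deduces that every semialgebraic or analytic model has a rational regret exponent. For semialgebraic models with rational data, this exponent is computable. In particular, it is computable for each individual network with a finite menu, a box of demand probabilities, and rational data.

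*The separation.* Consider finite menus and polyhedral classes. Without inventory, every exponent above $1/2$ lies on the staircase (Theorem 4). With inventory, no exponent lies strictly between $2/3$ and $1$ (Theorem 5), but every rational in $(1/2,2/3)$ is the exponent of some model (Theorem 6). Thus no change of the budget can explain the effect of inventory in general.

*Linear demand.* For linear demand with strongly concave revenue on a box, $n+O(m\log(2+n/m))$ changes give $O(\sqrt{T\ln T})$ regret (Theorem 7). Price bounds may bind and the DLP may be degenerate. Fewer than $n$ changes can force linear high-probability regret (Proposition 1).

### 1.3. Other Related Literature

The closest work is Simchi-Levi, Xu and Zhao (2019), whose later version also treats linear demand. The staircase appears in batched bandits (Perchet et al. 2016, Gao et al. 2019). Cheung et al. (2017) study limited price changes with finitely many demand hypotheses and no inventory. For parametric demand, $\sqrt T$ rates are known without inventory (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014) and with inventory and frequent adjustment (Chen et al. 2021). We know of no earlier horizon-independent budget for general linear-demand networks.

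Several ideas come from elsewhere. Replacing random noise by bounded adversarial noise is classical in estimation (Donoho 1994). Foster et al. (2021) give a general complexity measure for learning without switching limits. Bewley and Kohlberg (1976) used real closed fields to obtain power laws for game values. Section 3 is analogous to the classification of finite partial monitoring games (Bartók et al. 2014) and its failure with infinitely many outcomes (Lattimore 2022). Section 4 uses halving (Littlestone 1988) and maximum-volume bases (Awerbuch and Kleinberg 2008).

### 1.4. Mathematical Notations

We write $\|\cdot\|$ for the maximum norm, $|x|$ for the sum of the entries of a nonnegative vector, and $x^+$ for the positive part. Throughout, $k=s+1$. Constants $c,C>0$ and those in $O(\cdot)$ may depend on the model, $s$ and $a$, but not on $T$ or the true demand. All bounds are for sufficiently large $T$.

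## 2. General Demand Models

### 2.1. Definition of Problems

There are $n$ products and $m\ge0$ resources, with consumption matrix $A\in\mathbb R_+^{m\times n}$. Initial inventory is $bT$, where $b$ has positive entries. Prices lie in a compact set $P\subset\mathbb R^n_+$.

An unknown $\theta\in\Theta$ determines a function $q_\theta:P\to[\eta,1-\eta]^n$, where $\eta>0$. These functions have a common Lipschitz constant, which is automatic when $P$ is finite. At price $p$, demands are independent Bernoulli variables with means $q_\theta(p)$.

Selling ends after period $T$, or in the first period in which cumulative consumption exceeds some inventory. In the latter case that period earns nothing. A policy may be randomized and may change the price vector at most $s$ times. It therefore uses at most $k$ *runs* of constant price.

Put $r_\theta(p)=p\cdot q_\theta(p)$ and $c_\theta(p)=Aq_\theta(p)$. The DLP value per period is
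$$J(\theta)=\max\Big\{\sum_i x_ir_\theta(p_i):\ p_i\in P,\ x\ge0,\ |x|\le1,\ \sum_ix_ic_\theta(p_i)\le b\Big\}.$$
A basic solution uses at most $m+1$ prices. Scaling down feasible solutions shows that $J$ is Lipschitz in $q_\theta$ for the uniform norm.

The regret is the random variable $\mathrm{Reg}=TJ(\theta)-\text{revenue}$. Let $R_s(T;a)$ be the infimum of all $\rho\ge0$ for which some policy satisfies $\Pr_\theta(\mathrm{Reg}>\rho)\le T^{-a}$ for every $\theta$. Let $\bar R_s(T)$ be the minimax expected regret. Then $\bar R_s(T)\le R_s(T;a)+O(1)$ for $a\ge1$.

### 2.2. Overview of Results

**Definition 1.** The game $\mathcal G_s(T,L)$, for real $T,L>0$, has rounds $i=1,\dots,k$. In round $i$:

1. The seller announces a price $p_i\in P$.
2. The adversary announces $\theta_i\in\Theta$.
3. The seller announces a real length $x_i\ge0$.

Finally the adversary announces $\theta=\theta_{k+1}$. Its first announcement is free, and later ones must satisfy
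$$x_j\,\|q_{\theta_{i+1}}(p_j)-q_{\theta_i}(p_j)\|^2\le L\qquad\text{for all }j\le i. \tag{1}$$
The seller's loss is
$$\ell=\Big(TJ(\theta)-\sum_ix_ir_\theta(p_i)\Big)^++(|x|-T)^++\Big\|\Big(\sum_ix_ic_\theta(p_i)-bT\Big)^+\Big\|.$$
The value $V_s(T,L)$ is obtained by alternating infima and suprema in the order of play.

Rule (1) lets the adversary change its mind in ways that the data could not detect. The length is chosen after $\theta_i$ because a real seller can end a run at a stopping time.

The value is $O(T)$ and is nondecreasing in $L$. Scaling all lengths gives
$$V_s(\lambda T,\lambda L)=\lambda V_s(T,L)\qquad(\lambda>0). \tag{2}$$

### 2.3. Lower Bounds

**Theorem 1.**

(a) *For every $\lambda>0$ there are $a$ and $C$ such that*
$$R_s(T;a)\ge V_s(T,\lambda\ln T)-C\sqrt{T\ln T}.$$

(b) *If $m=0$ and $P$ is finite, then $\bar R_s(T)\ge V_s(T,1)/(\ln T)^C$.*

*Proof of Theorem 1.* Fix a policy. Suppose an event $E$ is determined by the policy's random seed and the demands up to a stopping time. Suppose also that, on $E$, the sum of $\|q_\theta-q_{\theta'}\|^2$ at the posted prices over these periods is at most $D$. Then
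$$\Pr\nolimits_{\theta'}(E)\ge e^{-2nD/\eta}\Pr\nolimits_\theta(E)^2. \tag{3}$$
To see this, let $Z$ be the likelihood ratio of $\theta$ to $\theta'$. Under $\theta'$, its one-period factor has conditional second moment at most $\exp(2n\|q_\theta-q_{\theta'}\|^2/\eta)$. Dividing $Z^2$ by the product of these bounds gives a supermartingale. Optional stopping and the Cauchy–Schwarz inequality give (3).

(a) Put $L=\lambda\ln T$ and take $\rho<V_s(T,L)$. Fix an adversary strategy that forces $\ell>\rho$.

Let $t_1,\dots,t_k$ be the policy's run lengths, including the period in which selling ends. Pad with empty runs if necessary. Let $p_1,\dots,p_k$ be the run prices, rounded to a $(1/T)$-net of $P$. A pair $(t_i,p_{i+1})$ has at most $N=O(T^{n+1})$ possible values.

We construct a play of the game together with nested events. Let $E_0$ fix the most likely value of $p_1$; this event depends only on the seed. Report that price to the adversary and obtain $\theta_1$.

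Given $E_{i-1}$ and $\theta_i$, let $E_i\subseteq E_{i-1}$ fix the most likely value of $(t_i,p_{i+1})$ under $\theta_i$. For $i=k$, fix only $t_k$. Report $x_i=t_i$ and the next price, and obtain $\theta_{i+1}$.

The event $E_i$ is determined at the end of run $i$. By (1) and the Lipschitz assumption, (3) applies with $D=2kL+O(1)$. Hence
$$\Pr\nolimits_{\theta_{i+1}}(E_i)\ge e^{-C(L+1)}\big(\Pr\nolimits_{\theta_i}(E_{i-1})/N\big)^2 .$$
For $\theta=\theta_{k+1}$, induction gives
$$\Pr\nolimits_\theta(E_k)\ge\pi:=\big(Ne^{C(L+1)}\big)^{-2^{k+2}}. \tag{4}$$
Choose $a$ so that $\pi>2T^{-a}$.

By Azuma's inequality, with probability at least $1-\pi/2$, total revenue and consumption are within $O(\sqrt{T\ln T})$ of the sums of their conditional means. Rounding the prices changes those sums by $O(1)$. Realized consumption is at most $bT+O(1)$, and $|x|\le T$. So with probability at least $\pi/2$,
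$$\rho<\ell\le\mathrm{Reg}^++O(\sqrt{T\ln T}).$$
This proves (a).

(b) Take $L=1$, and round lengths instead of prices. Let $h_i=T-\sum_{j<i}x_j$. While $h_i>0$, put $t_i'=\min\{t_i,h_i\}$ and report
$$x_i=\min\{2^{\lceil\log_2t_i'\rceil},h_i\}.$$
Here $t_i\ge1$, because $h_i>0$ implies $x_j\ge t_j$ for all $j<i$.

Let $E_i$ fix $x_i$ and, if $x_i<h_i$, the next price. Once $x_i=h_i$, stop refining the event and report zero lengths at arbitrary prices.

Each event is determined by the first $\sum_{j\le i}t_j'$ periods. Also $t_j'\le x_j\le2t_j$ for every tracked run, and $|x|=T$. Thus (4) holds with $N=O(\ln T)$.

The variable $\sum_it_i(J(\theta)-r_\theta(p_i))$, summed over the policy's runs, is nonnegative and has mean $\mathbb E_\theta\mathrm{Reg}$. On $E_k$ it is at least $\ell/2$. This proves (b). □

### 2.4. Upper Bounds

**Theorem 2.** *For every $a\ge1$,*
$$R_s(T;a)\le C\Big(V_s\big(T,4(a+2)\ln T\big)+\sqrt{T\ln T}\Big).$$

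*Proof of Theorem 2.* Put $L=2(a+2)\ln T$ and $\rho=V_s(T,2L)+1$. For a large constant $C_1$, put
$$D=\rho+C_1\sqrt{TL},\qquad T'=T-D/\min\{1,b_1,\dots,b_m\}.$$
If $T'<T/2$, the claim is trivial. Otherwise (2) gives $V_s(T',L)<\rho$.

The policy simulates $\mathcal G_s(T',L)$. Call a position *safe* if its continuation value is below $\rho$. Call $\theta$ *consistent* if
$$t_j\|q_\theta(p_j)-\hat q_j\|^2\le L/4$$
for every nonempty run so far, where $t_j$ is its current length and $\hat q_j$ its average demand.

In round $i$, starting from a safe position, the policy does the following.

1. Choose $p_i$ so that every legal $\theta_i$ has a reply $x_i$ leading to a safe position.
2. After $t=0,1,2,\dots$ periods at $p_i$, look for a consistent $\theta_i$ and a length $x_i$ with $\lceil x_i\rceil=t$ that lead to a safe position.
3. End the run as soon as such a pair exists, and record it as the play of round $i$.

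Empty runs are skipped. After round $k$, the last posted price is kept. There are at most $s$ switches.

For the analysis, ignore stock-outs until the simulation ends. By Hoeffding's inequality, the true parameter $\theta^*$ is always consistent, except with probability $2knTe^{-L/2}\le T^{-a}$. Assume that it is.

Any two parameters consistent with the completed runs satisfy (1) for those runs, because $x_j\le t_j$. Hence every recorded move is legal, and so is $\theta^*$ in every round. The search in step 2 therefore succeeds no later than the safe reply to $\theta^*$. Safe positions have total length at most $T'+\rho$, so the simulation takes at most $T'+\rho+k\le T$ periods.

Since $\theta^*$ is also a legal final move, its loss is below $\rho$. Total demand in run $i$ differs from $x_iq_{\theta^*}(p_i)$ by at most $1+\sqrt{TL}/2$. For large $C_1$, consumption of each resource $l$ is thus at most $b_lT'+D\le b_lT$, so no stock-out occurred. Revenue is at least $T'J(\theta^*)-D$, and the regret is $O(D)$. □

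### 2.5. Implications

Call a model *tame* if $P$ and $\Theta\subset\mathbb R^d$ are compact semialgebraic sets, and $(\theta,p)\mapsto q_\theta(p)$ is semialgebraic or is analytic near $\Theta\times P$. Linear, exponential and logistic mean demands are examples.

**Theorem 3.** *For every tame model and every $s$, there is a rational $\beta_s\in[1/2,1]$ such that, for all sufficiently large $a$,*
$$R_s(T;a)+\sqrt{T\ln T}=\Theta\big(T^{\beta_s}(\ln T)^{1-\beta_s}\big).$$
*If $m=0$ and $P$ is finite, then also $\bar R_s(T)+\sqrt T=\widetilde\Theta(T^{\beta_s})$. If the model is semialgebraic over $\mathbb Q$, then $\beta_s$ is computable.*

*Proof of Theorem 3.* The game has finitely many rounds, and $J$ involves at most $m+1$ prices. Thus
$$v(T)=V_s(T,1)+\sqrt T$$
is first-order definable in the real field with restricted analytic functions. Every positive function definable there is asymptotic to $cT^\beta$ for some $c>0$ and rational $\beta$ (van den Dries 1986). Call this exponent $\beta_s$. It lies in $[1/2,1]$.

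By (2), $V_s(T,L)+\sqrt{TL}=Lv(T/L)$. Theorems 1 and 2 now give both rates.

In the semialgebraic case, "$v(T)=\Theta(T^\beta)$" is a first-order sentence over the real field for each rational $\beta$. It is decidable (Tarski 1951). Enumerate the rationals until it holds. □

## 3. Finite Price Menus

### 3.1. Definition of Problems

Let $P$ contain $K$ price vectors, and identify $\theta$ with the table $(q_\theta(p))_{p\in P}$. The model is *polyhedral* if $\Theta$ is a convex polytope in $[\eta,1-\eta]^{nK}$. This covers unstructured demand, demand that decreases with price, and linear demand restricted to a menu. Polyhedral models are tame.

### 3.2. Without Inventory Constraints

A run length sets two thresholds: the revenue gap that the seller can tolerate, and the accuracy that the run delivers. Without inventory, only the order of such thresholds matters. The next proof expresses this as a symmetry.

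**Theorem 4.** *In every polyhedral model with $m=0$, and for every $s$, the exponent $\beta_s$ is $1/2$ or lies on the staircase.*

*Proof of Theorem 4.* Suppose $\beta=\beta_s\in(1/2,1)$, so that $V_s(T,1)=\Theta(T^\beta)$. Some price is nonzero, so $J$ is bounded below by a positive constant. Write $\Delta_\theta(p)=J(\theta)-r_\theta(p)$, where now $J(\theta)=\max_pr_\theta(p)$.

*Step 1: an infinite horizon.* Let $\mathbb F$ be the Hahn field of formal series $\sum_ec_e\tau^e$. Coefficients and exponents are real, and every nonempty subset of the support has a largest element. Order $\mathbb F$ so that $\tau$ exceeds every real number. Let $\deg$ denote the largest exponent, with $\deg0=-\infty$.

This field is real closed (MacLane 1939), so first-order statements over $\mathbb R$ transfer to it (Tarski 1951). We may therefore play the game over $\mathbb F$, with $\Theta$ defined by the same inequalities. By (2),
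$$\deg V_s(\tau,\tau^\varepsilon)=\beta+\varepsilon(1-\beta)\qquad(0\le\varepsilon<1).$$

*Step 2: a game of degrees.* For $\gamma\in(1/2,1)$, put $\psi_\gamma(u)=(u-\gamma)/2$. Define a game $\mathcal H_\gamma$ with the same order of play. Instead of a length, the seller announces $u_i\in[\gamma-1,\infty]$. Rule (1) becomes
$$\deg\|q_{\theta_{i+1}}(p_j)-q_{\theta_i}(p_j)\|\le\psi_\gamma(u_j)\qquad(j\le i).$$
The seller wins if some $u_i$ equals $\gamma-1$ and the final $\theta$ satisfies $\deg\Delta_\theta(p_i)\le u_i$ for all $i$.

*If $\gamma>\beta$, the seller can win $\mathcal H_\gamma$.* Choose $\varepsilon\in(0,\gamma-\beta)$. Follow a strategy with loss below $\tau^\gamma$ in $\mathcal G_s(\tau,\tau^\varepsilon)$, and announce $u_i=\gamma-\deg x_i$. Every adversary move legal in $\mathcal H_\gamma$ is legal there. The loss bound gives $\deg|x|=1$ and
$$\sum_ix_i\Delta_\theta(p_i)\le(1+J(\theta))\tau^\gamma.$$
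These imply the winning conditions.

*If the seller can win $\mathcal H_\gamma$, then $\gamma\ge\beta$.* Follow the winning strategy in $\mathcal G_s(\tau,1)$, using $x_i=\tau^{\gamma-u_i}$, with $\tau^{-\infty}=0$. At the first round $i$ with $u_i=\gamma-1$, use all remaining time instead, and use zero lengths afterwards. Up to that round, the adversary's moves are legal in $\mathcal H_\gamma$.

The final $\theta$ differs from $\theta_i$ by finitely many moves that respect the first $i$ runs. A finite sum cannot increase the largest degree. So in $\mathcal H_\gamma$ the adversary could move to $\theta$ at once and stay there. Hence $\deg\Delta_\theta(p_j)\le u_j$ for $j\le i$, and the loss has degree at most $\gamma$. This gives $\beta\le\gamma$.

*Step 3: symmetry.* On $(-\gamma,\infty)$, use the coordinate
$$z=\log_2\frac{\gamma}{u+\gamma}.$$
Then $u=0$ becomes $z=0$, and $\psi_\gamma$ becomes $z\mapsto z+1$. The point $u=\gamma-1$ becomes $z_\gamma=\log_2(\gamma/(2\gamma-1))$. This is an integer $\nu$ exactly when $\gamma=1/(2-2^{-\nu})$.

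Suppose $\beta$ is not on the staircase. Choose $\gamma'<\beta<\gamma$ with $z_\gamma$ and $z_{\gamma'}$ strictly between the same two consecutive integers. There is an increasing bijection of $\mathbb R$ that fixes the integers, commutes with $z\mapsto z+1$, and sends $z_\gamma$ to $z_{\gamma'}$.

Return to the $u$ coordinates and extend by translation on $(-\infty,-\gamma]$. We obtain an increasing bijection $f$ of $\mathbb R$ with
$$f(0)=0,\qquad f(\gamma-1)=\gamma'-1,\qquad f\circ\psi_\gamma=\psi_{\gamma'}\circ f\ \text{ on }(-\gamma,\infty).$$

Define $F(\sum c_e\tau^e)=\sum c_e\tau^{f(e)}$. This is an order-preserving, $\mathbb R$-linear bijection of $\mathbb F$ that fixes $\mathbb R$. Applied to each coordinate, it maps the polytope $\Theta$ onto itself. It commutes with maxima of real linear functions, so $\Delta_{F\theta}(p)=F\Delta_\theta(p)$. Also $\deg Fw=f(\deg w)$.

Thus $(\theta,u)\mapsto(F\theta,f(u))$ is an isomorphism from $\mathcal H_\gamma$ to $\mathcal H_{\gamma'}$. By Step 2, the seller can win the first game but not the second. This is a contradiction. □

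### 3.3. With Inventory Constraints

**Theorem 5.** *In every polyhedral model, either $\beta_s=1$ or $\beta_s\le2/3$.*

*Proof of Theorem 5.* Consider the *exact game*, with horizon 1, in which the adversary cannot change demand at any earlier price. Its value is at most $V_s(1,L)=LV_s(1/L,1)$ for every $L>0$. If $\beta_s<1$, this value is zero. Fix a strategy with loss at most $1/T$ in the exact game.

Hoffman's (1952) error bound gives a constant $H$ with the following property. For any $\theta,\tilde\theta\in\Theta$ and $S\subseteq P$, some point of $\Theta$ agrees with $\tilde\theta$ on $S$ and lies within $H\max_{p\in S}\|q_\theta(p)-q_{\tilde\theta}(p)\|$ of $\theta$.

Play $\mathcal G_s(T,1)$ alongside the exact game, using the same prices. Start with $\tilde\theta_1=\theta_1$. Use the property above to turn each later announcement $\theta_i$ into a legal announcement $\tilde\theta_i$ of the exact game. If the exact strategy replies $\tilde x_i$, announce $x_i=T\tilde x_i+T^{2/3}$.

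By (1) and induction, $\|\tilde\theta_i-\theta_i\|=O(T^{-1/3})$ for all $i\le k+1$. Since $J$, $r$ and $c$ are Lipschitz, the loss is $O(T^{2/3})$. □

The symmetry in Theorem 4 does not preserve multiplication. Inventory constraints can multiply unknown quantities, and this removes every restriction below $2/3$ other than rationality.

**Theorem 6.** *For every rational $\beta\in(1/2,2/3)$, there are a polyhedral model with two unknown parameters and a budget $s$ such that $\beta_s=\beta$ and $\bar R_s(T)=\widetilde\Theta(T^\beta)$.*

*Proof of Theorem 6.* Write $\beta=2/(3+\sigma)$, where $\sigma=u/v$ for integers $0<u<v$. Put $N=v+3$. The parameter is $(y,z)\in[-1,1]\times[0,1]$.

*Step 1: a block of $N$ prices.* Write a vector $x\in\mathbb R_+^N$ of run lengths as
$$(t,\ t+w_0,\ \dots,\ t+w_v,\ t+w_*).$$
Consider the homogeneous constraints
$$0\le w_0,\dots,w_v,w_*\le t,\qquad w_i=zw_{i-1}\ \ (1\le i\le v),\qquad w_v\le yw_*. \tag{5}$$
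They are finitely many inequalities $g\cdot x\le0$, whose coefficients are affine in $(y,z)$ and lie in $[-2,2]$. Let $\epsilon(x)\ge0$ be the largest violation. Every feasible $x$ has $t\ge|x|/(2N)$.

Define the *bonus* $h(x)=yw_u$. Let $F(y,z)$ be its maximum under (5) and $|x|=1$. If $y\le0$, then $F=0$. If $y>0$, then $w_u=w_v^\sigma w_0^{1-\sigma}\le y^\sigma t$. Equality is attained when $z=y^{1/v}$ and $w_0=w_*=t$. Hence
$$0\le F(y,z)\le y^{1+\sigma},\qquad F(y,y^{1/v})\ge y^{1+\sigma}/(2N). \tag{6}$$

We claim that some constant $C_0\ge1$ satisfies
$$h(x)\le F(y,z)|x|+C_0\,\epsilon(x)\qquad\text{for all }x\ge0. \tag{7}$$
For $y\le0$, this follows from $w_u\ge-\epsilon$.

For $y>0$, clip $w_0$ and $w_*$ to $[0,t]$ and set $w_i=z^iw_0$. This moves $x$ by $O(\epsilon)$. Only the last constraint can still fail, by some $e=O(\epsilon)$. If it does, there are two repairs.

- If $y\le z^{v-u}$, lower $w_0$ by $e/z^v$ and reset the $w_i$. The bonus falls by at most $e$, and $|x|$ decreases.
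- If $y>z^{v-u}$, raise $w_*$ by $e/y$, to $z^vw_0/y\le t$. Since $F\le y$, the product $F|x|$ rises by at most $e$.

The repaired point is feasible, which proves (7).

*Step 2: the network.* Take two blocks, one with parameters $(y,z)$ and one with $(-y,z)$. This gives $2N$ price vectors, indexed by $j$. Extend each $g$ by zeros on the other block, and let $h_j$ be the coefficient of $x_j$ in its block's bonus. The products are as follows.

- For each inequality $g$, one product has price zero and mean demand $1/2+g_j/8$. It uses one unit of its own resource, whose inventory is $T/2$.
- One product has distinct prices $\pi_j\in[1,2]$ and mean demand $(1/2+\kappa h_j)/\pi_j$, where $\kappa=1/(32C_0)$.
- Two products have price zero and mean demands $1/2+y/4$ and $1/2+z/4$ at every price vector.

The last three products each use one unit of a resource with inventory $4T$, which never binds. The demand class is a parallelogram, and we may take $\eta=1/8$.

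Call the block with nonnegative first parameter *good*, breaking a tie arbitrarily. Put $F=F(|y|,z)$. Consider lengths $x$ with $|x|\le T$ whose mean consumption exceeds each inventory by at most $\Xi\ge0$. The largest violation in the two blocks satisfies $\epsilon\le4(T-|x|)+8\Xi$. By (7), mean revenue is at most
$$T/2+\kappa F|x_{\rm good}|-\epsilon/16+\Xi. \tag{8}$$
Thus $J=1/2+\kappa F$, attained within the good block.

*Step 3: upper bound.* Set $s=N$ and play $\mathcal G_s(T,1)$. Because of the last two products, a run of length $x$ confines all later movement of $(y,z)$ to $O(x^{-1/2})$.

Post any price for length $T^\beta$, and select the block that is good for $\theta_1$. Announce that block's first price. Then use the $N$ remaining runs to play its best allocation for $\theta_2$, with total length $T$. The first of these runs has length at least $T/(2N)$, so later moves of the adversary cost $O(\sqrt T)$.

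If the selected block is not good for $\theta_2$, then $|y|=O(T^{-\beta/2})$. By (6), this costs $O(T^{1-\beta(1+\sigma)/2})=O(T^\beta)$. The initial run adds $O(T^\beta)$. Hence $V_s(T,1)=O(T^\beta)$.

*Step 4: lower bound.* Let $t_0=\lceil T^\beta\rceil$ and $\delta=cT^{-\beta/2}$. Consider the parameters $(\pm\delta,\delta^{1/v})$. For small $c$, Pinsker's inequality bounds the total variation between their laws over the first $t_0$ periods by $1/2$. So under one of them, with probability at least $1/4$, the bad block receives at least $t_0/2$ of these periods.

Let $x$ count the periods at each price until selling ends. Its mean consumption exceeds inventory by at most some $\Xi$ with $\mathbb E\Xi=O(\sqrt T)$. By (8),
$$\mathbb E\,\mathrm{Reg}\ge\mathbb E\big[\kappa F(T-|x_{\rm good}|)+\epsilon/16\big]-O(\sqrt T).$$
The quantity in brackets is nonnegative.

At most $N+1<2N$ prices are used, so some block has an unused price. By the first constraints in (5), that block's total length is at most $3N\epsilon$. On the event above, there are two cases.

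- If it is the bad block, then $\epsilon\ge t_0/(6N)$.
- If it is the good block, then either $\epsilon\ge T/(6N)$ or $|x_{\rm good}|\le T/2$.

By (6), $FT=\Omega(T^\beta)$. The bracket is therefore $\Omega(T^\beta)$ in each case, and $\bar R_s(T)=\Omega(T^\beta)$. Theorems 2 and 3 complete the proof. □

### 3.4. Implications

Take $\beta=3/5$ in Theorem 6. By Theorem 4, no polyhedral model without inventory has this exponent, whatever its menu and budget. Inventory constraints therefore create learning rates that have no unconstrained counterpart. The networks in Theorem 6 are artificial, and we do not know the smallest network that leaves the staircase.

## 4. Linear Demand

### 4.1. Definition of Problems

Let $P$ be a box with nonempty interior. Let $\Theta$ be any class of functions $q_\theta(p)=\alpha-Mp$ satisfying Section 2.1, with $v^{\mathsf T}Mv\ge\mu\|v\|^2$ for all $v$ and a fixed $\mu>0$. Both $\alpha$ and $M$ are unknown.

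Put $g_{\theta,0}=1$ and $g_{\theta,i}(p)=c_\theta(p)_i/b_i$ for $1\le i\le m$. Let $w_\theta=\max_ig_{\theta,i}$. Averaging prices preserves consumption and does not lower revenue. Hence
$$J(\theta)=\max_{p\in P}r_\theta(p)/w_\theta(p),$$
which is bounded away from zero. The function
$$\varphi_\theta=w_\theta-r_\theta/J(\theta)$$
is nonnegative and uniformly strongly convex on $P$. It vanishes at a unique point $p(\theta)$, the optimal price.

### 4.2. Upper Bounds

Near a degenerate DLP, a demand error $e$ can move the optimal price by order $\sqrt e$. Repeated re-estimation based on this bound alone needs a number of rounds that grows with $T$. Our policy instead searches among finitely many descriptions of the optimum, each of which can delay it only $m$ times.

**Theorem 7.** *In the model of Section 4.1, let $W=2^{2m+1}\binom{n+m}{m}$. If*
$$s\ge n+2+\lfloor\log_{4/3}W\rfloor,$$
*then $R_s(T;a)$ and $\bar R_s(T)$ are $O(\sqrt{T\ln T})$ for every $a\ge1$. For $m\ge1$, this budget is $n+O(m\log(2+n/m))$.*

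*Proof of Theorem 7.* Take $s$ equal to the stated bound. By (2) and Theorem 2, it suffices to show $V_s(T,1)=O(\sqrt T)$.

Put $\delta=T^{-1/4}$. After round $i$, define
$$\mathcal C=\{\theta\in\Theta:\ \sqrt{x_j}\,\|q_\theta(p_j)-q_{\theta_j}(p_j)\|\le k\text{ for all }j\le i\}.$$
These sets are nested. By (1), they contain all later announcements.

First post $n+1$ fixed affinely independent prices, each for length $\sqrt T$. The coefficients $(\alpha,M)$ then vary by $O(\delta)$ over $\mathcal C$. Fix $\theta^\circ\in\mathcal C$ and put $a_i=\nabla g_{\theta^\circ,i}$.

*Step 1: sensitivity of the optimal price.* For $\theta,\theta'\in\mathcal C$, write $\Delta p=p(\theta)-p(\theta')$. Let $e=e(\theta,\theta')$ be the larger value of $\|q_\theta-q_{\theta'}\|$ at these two prices. Comparing $r/w$ at both prices and using strong convexity gives
$$\varphi_\theta(p(\theta'))=O(e),\qquad\|\Delta p\|^2=O(e). \tag{9}$$

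Assign each $\theta$ a *label* $(I,S)$ as follows. Let $I$ be the set of indices attaining $w_\theta(p(\theta))$, and let $i_0=\min I$. Let $B$ have rows $a_i-a_{i_0}$ for $i\in I\setminus\{i_0\}$.

Call a coordinate of $p(\theta)$ *free* if it lies strictly between its bounds. Let $S$ index a maximum-volume basis among the free columns of $B$. By Cramer's rule, every free column is a combination of the columns of $B_S$ with coefficients in $[-1,1]$. Since $|S|\le m$, there are at most $2^{m+1}\binom{n+m}{m}$ labels.

Let $\sigma_l>0$ be the singular values of $B_S$. We claim that two parameters with the same label satisfy
$$\|\Delta p\|=O\Big(\delta+\max_l\min\{\sigma_l,\ e'/\sigma_l\}\Big),\qquad e'=e+\delta\|\Delta p\|, \tag{10}$$
where an empty maximum is zero.

Optimality gives a probability vector $\omega$ on $I$ such that
$$G=\sum_i\omega_i\nabla g_{\theta,i}-\nabla r_\theta(p(\theta))/J(\theta)$$
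satisfies $G\cdot(p-p(\theta))\ge0$ on $P$. Subtract the corresponding vector for $\theta'$. The difference satisfies $\Delta G\cdot\Delta p\le0$ and vanishes on $S$. Moreover,
$$\Delta G=H\Delta p+B^{\mathsf T}y+O(\delta).$$
Here $H=-\nabla^2r_{\theta^\circ}/J(\theta^\circ)$ is uniformly positive definite, and $y=(\Delta\omega_i)_{i\in I\setminus\{i_0\}}$ is bounded. Thus $B_S^{\mathsf T}y=O(\|\Delta p\|+\delta)$.

The indices in $I$ tie at both optima, so $B\Delta p=O(e')$. By (9), the two optima cannot lie on opposite faces of $P$. Hence $\Delta p$ is supported on coordinates that are free for at least one of them. It follows that $B\Delta p=B_Sz$ for some $z=O(\|\Delta p\|)$.

In singular coordinates, $\Delta G\cdot\Delta p\le0$ now gives
$$c\|\Delta p\|^2\le O(\delta)\|\Delta p\|+\sum_l\sigma_l|y_lz_l|.$$
Each summand is $O(\sigma_l\|\Delta p\|)$. Writing it as $|\sigma_ly_l|\,|\sigma_lz_l|/\sigma_l$ shows that it is also $O((\|\Delta p\|+\delta)e'/\sigma_l)$. This proves (10).

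*Step 2: a learning round.* We maintain a number $d\ge\delta$, initially 1, such that $e(\theta,\theta')=O(\delta d)$ throughout $\mathcal C$. By (9) and (10), equal labels then imply
$$\|\Delta p\|\le C_2\Big(\delta+\max_l\min\{\sigma_l,\ \delta d/\sigma_l\}\Big). \tag{11}$$
Put $c_0=1/(8C_2)$ and $c_1=1/(2k\sup_{\theta,p}w_\theta(p))$. A large constant $C_1\ge1$ is chosen last.

A *group* is the set of members of $\mathcal C$ with a given label, if nonempty. Give it weight
$$2^{\#\{l:\ \sigma_l<c_0d\}}.$$
The total weight is initially at most $W$, and it is always at least 1.

Find a smallest closed ball that contains all optimal prices of groups holding more than half the total weight. Let $\mathcal M$ be the union of these groups. We may take the center in $P$. Let $D$ be the larger of the radius and $C_1\delta$.

Move each coordinate of the center to a price bound if it is within $3D$ of that bound. Announce the resulting price $p_j$. Since $D=O(\sqrt\delta)$, every $\vartheta\in\mathcal M$ satisfies
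$$\|p_j-p(\vartheta)\|\le4D,\qquad 2p(\vartheta)-p_j\in P. \tag{12}$$

After the adversary announces $\theta_j$, put
$$\xi=\inf_{\vartheta\in\mathcal M}\|q_\vartheta(p_j)-q_{\theta_j}(p_j)\|,\qquad x_j=\min\Big\{\frac{c_1}{(\delta D)^2},\ \frac{4k^2}{\xi^2}\Big\}.$$
Call the round *long* if the first term attains the minimum. Choose $\vartheta_j\in\mathcal M$ whose demand at $p_j$ is within $4k/\sqrt{x_j}$ of that of $\theta_j$.

Every $\theta$ in the new set $\mathcal C$ has demand at $p_j$ within $5k/\sqrt{x_j}$ of that of $\vartheta_j$. Their slopes differ by $O(\delta)$, and $\delta^2\le\delta D\le x_j^{-1/2}$. By (9) and (12), $e=e(\theta,\vartheta_j)$ therefore satisfies $e=O(x_j^{-1/2}+\delta\sqrt e)$. Hence
$$e(\theta,\vartheta_j)=O(x_j^{-1/2}),\qquad\|p(\theta)-p(\vartheta_j)\|=O(x_j^{-1/4}). \tag{13}$$
The same slope bound gives $e(\theta,\theta')=O(x_j^{-1/2})$ throughout the new $\mathcal C$.

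After a long round, set $d=D$. This preserves the invariant, with a constant that depends neither on the round nor on $C_1$. Stop learning after a long round with $D=C_1\delta$.

*Step 3: every other round removes a quarter of the weight.* If the round is not long, then $k/\sqrt{x_j}=\xi/2$. All of $\mathcal M$ is eliminated, so the weight at least halves.

Now consider a long round with $D>C_1\delta$, and let $d$ denote its old value. By (9), $D^2=O(\delta d)$. Thus $D\le d$ for large $C_1$, and no weight increases. Call a group *small* if its optimal prices had diameter at most $D/4$ before the round.

By (13), all optimal prices of the small groups that survive were within $D/4+O(\sqrt{\delta D})$ of $p(\vartheta_j)$. For large $C_1$ this is less than $D$. By minimality of the ball, these groups held at most half the weight.

For any group that is not small, (11) gives, for large $C_1$, a singular value with
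$$c_0D\le\sigma_l\le\frac{\delta d}{c_0D}<c_0d.$$
Its weight therefore at least halves when $d$ is replaced by $D$. The total falls to at most $3/4$ of its old value.

So there are at most $1+\lfloor\log_{4/3}W\rfloor$ learning rounds, and at least one run remains.

*Step 4: the last run.* For each learning round, put $u_j=p(\vartheta_j)$. Consider an imaginary schedule that uses $u_j$ for length $y_j=2x_j$. Increase the last $y_j$ until
$$\sum_jy_jw_{\vartheta_j}(u_j)=T.$$
This is possible because $x_j\le c_1T$. The last $x_j$ has order $T$, so $y_j=O(x_j)$ for every $j$.

Let $\theta$ be the final announcement. By (9) and (13),
$$\sum_jy_jw_\theta(u_j)=T+O(\sqrt T),\qquad\sum_jy_j\varphi_\theta(u_j)=O(\sqrt T).$$
Since $r_\theta=J(\theta)(w_\theta-\varphi_\theta)$, the imaginary schedule has loss $O(\sqrt T)$.

Replace $2x_j$ units of $u_j$ by $x_j$ units of $p_j$ and $x_j$ units of $2u_j-p_j$. Both prices lie in $P$ by (12). Time and consumption are unchanged, and revenue falls by $O(x_jD^2)=O(\sqrt T)$, with $D$ from round $j$.

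The parts at the prices $p_j$ have already been played. Merge all the other parts into one last run at their average price. This preserves time and consumption and does not lower revenue. The first $n+1$ runs add $O(\sqrt T)$ to the loss, so $V_s(T,1)=O(\sqrt T)$. □

### 4.3. Lower Bounds

**Proposition 1.** *Suppose $\Theta$ contains a neighborhood of some $\theta^\circ=(\alpha^\circ,M^\circ)$ whose revenue-maximizing price $p^\circ$ is interior to $P$ and has $c_{\theta^\circ}(p^\circ)<b$. If $s<n$, then $R_s(T;a)=\Omega(T)$ for all sufficiently large $a$.*

*Proof of Proposition 1.* The adversary announces $\theta^\circ$ in every round. At most $n$ prices are posted, so an affine function $f$ with unit Euclidean gradient vanishes at all of them.

For small $\varepsilon>0$, some $p'\in P$ within distance $\varepsilon$ of $p^\circ$ has $f(p')\ge\varepsilon$, after changing the sign of $f$ if necessary. The final move adds $\kappa f(p)$ to every product's demand, for a small constant $\kappa>0$. This move is legal.

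The price $p'$ is feasible for the whole horizon and earns at least $J(\theta^\circ)+c\kappa\varepsilon-C\varepsilon^2$ per period. For small $\varepsilon$, this exceeds $J(\theta^\circ)$ by a constant. Every posted price still earns at most $J(\theta^\circ)$. The loss is $\Omega(T)$, and Theorem 1 applies. □

### 4.4. Implications

For the classes in Proposition 1 and a fixed number of resources, the smallest budget giving $O(\sqrt{T\ln T})$ high-probability regret lies between $n$ and $n+O(\log n)$. A seller with linear demand can therefore choose the budget from the size of the network alone.

Three questions remain open. We do not know whether the term $m\log(2+n/m)$ is necessary. Our policies and the computation of $\beta_s$ are not shown to be efficient. Finally, outside the cases above, the exponent for expected regret might be smaller than $\beta_s$.
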